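# The Interpolation Property of Update-Spline-Smoothing: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Heiss's interpolation theorem. If a table of equally spaced values is smoothed repeatedly by the cubic spline smoother, with a constant positive smoothing parameter and at least two entries held fixed, then the table converges to the natural cubic spline interpolation of these entries.

The approach is to invert the smoothing step. Its inverse has a simple explicit form, which shows that the step keeps the spline and contracts the deviation from it. The proof uses only matrix algebra and Taylor's formula. It involves no minimization problem and no extremal property of splines.

The argument also gives the best contraction factor and settles the cases of one fixed point and of none.

## 1 Introduction

*Update-smoothing* is a method, due to Heiss 1994 [1], of learning a one-dimensional input-output-map stored as a table. One entry is corrected in each cycle, and the table is then smoothed. The learner cannot choose the entry, so some entries may never be corrected. Their values are left to the smoother.

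Heiss models this situation by holding the frequently corrected entries constant and smoothing infinitely often. His main result, Theorem 2 of [1], is the *interpolation property*: if at least two entries are held, the table tends to the natural cubic spline through them. The present paper deals with this theorem, and hence with the same idealized model.

The proof in [1] treats a smoothing step as a minimization in a Sobolev space. It shows that the bending energy $\int (g'')^2dx$ decreases strictly until it is minimal, and refers to a textbook for the passage to the limit. I know of no later proof. The shortest route through the literature that I know is to recognize the iteration as the proximal point algorithm (Martinet 1970 [2], Rockafellar 1976 [3]). Both routes rest on four results:

1. the matrix of the iteration solves a constrained minimization problem (Appendix A of [1]),
2. the penalty in this problem is the bending energy of a spline (Reinsch 1967 [4], Green and Silverman 1994 [5]),
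3. repeated minimization converges to a minimizer of the penalty,
4. the natural spline is the only interpolant of least bending energy (Holladay 1957 [6]).

The proof given here neither quotes nor rederives these results. It consists of a two-line matrix identity, one use of Taylor's formula, and one use of the Cauchy–Schwarz inequality.

The tools themselves are old. The relations between the values and the second derivatives of a cubic spline are classical and underlie Reinsch's algorithm [4]. Holding points by deleting their rows from the operator of an implicit smoothing step is a device used in mesh fairing (Desbrun et al. 1999 [7]). It corresponds to giving these points infinite weight (Kersey 1999 [8]). The final inequality is the usual resolvent estimate for a strongly monotone operator [3]. The contribution here is to observe that Heiss's matrix has this deleted-row form, so that the variational theory can be left out.

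## 2 Spline Smoothing with Fixed Points

Let $x_i=x_1+(i-1)h$ with $h>0$. A table is a vector $\mathbf u\in\mathbb R^n$, $n\ge3$, of values at $x_1,\dots,x_n$. The norm is Euclidean. For $p>0$ the cubic spline smoothing matrix is

$$S=(I+pK)^{-1},\qquad K=\frac{6}{h^3}\,D^TM^{-1}D, \tag{1}$$

where

$$D=\begin{pmatrix}1&-2&1&&\\&\ddots&\ddots&\ddots&\\&&1&-2&1\end{pmatrix},\qquad 
M=\begin{pmatrix}4&1&&\\1&4&\ddots&\\&\ddots&\ddots&1\\&&1&4\end{pmatrix}$$

have dimensions $(n-2)\times n$ and $(n-2)\times(n-2)$. This is the standard penalty matrix [5, ch. 2]. The example in section 4 comments on its printed form in [1].

From $2|y_iy_{i+1}|\le y_i^2+y_{i+1}^2$ we get

$$2\|\mathbf y\|^2\le \mathbf y^TM\mathbf y\le6\|\mathbf y\|^2 . \tag{2}$$

Thus $M^{-1}$ is positive definite. Since $D\mathbf v=0$ means that $\mathbf v$ is a sampled straight line,

$$\mathbf v^TK\mathbf v\ge0,\quad\text{with equality only if $\mathbf v$ is a sampled straight line.} \tag{3}$$

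Choose any $l$ of the $n$ indices and call them *fixed*. The others are *free*. Let $C$ be the $l\times n$ matrix made of the rows of $I$ with fixed index. Then

$$P=I-C^TC$$

sets the fixed entries of a vector to zero and keeps the free ones. In particular $PC^T=0$. The iteration of [1, eqs. (35), (36)] is

$$\mathbf u(k+1)=T\,\mathbf u(k),\qquad T=S\left[I+C^T(CSC^T)^{-1}C(I-S)\right]. \tag{4}$$

The inverse exists because $CSC^T$ is a principal submatrix of the positive definite matrix $S$.

For $l\ge2$, call the $x_i$ with fixed index *knots*. A *natural cubic spline* is a function $s\in C^2(\mathbb R)$ whose second derivative is linear between neighboring knots, and zero to the left of the first knot and to the right of the last. The matrix $S_{\rm unc}$ maps $\mathbf u$ to the $n$ samples of the natural cubic spline that agrees with $\mathbf u$ at the knots. (The statement of Heiss's theorem presupposes that there is exactly one such spline. For completeness this is checked in Appendix A.)

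## 3 Convergence

Three questions are answered in turn:

1. What is the limit if at least two points are fixed? (section 3.1)
2. How fast is it approached? (section 3.2)
3. What changes if fewer points are fixed? (section 3.3)

Section 3.1 is the whole proof of Heiss's theorem. The other two sections are supplements.

### 3.1 At least two fixed points

**Theorem 1** *Let $p>0$ and $l\ge2$. For every $\mathbf u(0)$ the iteration (4) converges to the natural cubic spline interpolation $\mathbf s=S_{\rm unc}\mathbf u(0)$ of the fixed points. That is,*

$$\lim_{k\to\infty}T^k=S_{\rm unc}.$$

*If $l<n$, the smallest eigenvalue $\mu$ of the principal submatrix of $K$ on the free indices is positive, and*

$$\|\mathbf u(k)-\mathbf s\|\le(1+p\mu)^{-k}\,\|\mathbf u(0)-\mathbf s\|. \tag{5}$$

**Proof:** a) *The inverse of the step.* From (4), $CT=CS+C(I-S)=C$, and so $(I-P)T=I-P$. From $(I+pK)S=I$ and $PC^T=0$ we get $P(I+pK)T=P$. The sum of these two equations is

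$$(I+pPK)\,T=I. \tag{6}$$

If $l=n$, then $P=0$ and $T=I=S_{\rm unc}$. So let $l<n$.

b) *The spline is kept.* Let $s$ be the spline with samples $\mathbf s$, and put $m_i=s''(x_i)$ for $0\le i\le n+1$. Then $m_0=m_1=m_n=m_{n+1}=0$. Since $s''$ is linear on each grid interval, Taylor's formula gives, for $2\le i\le n-1$,

$$s(x_{i-1})-2s(x_i)+s(x_{i+1})=\int_{-h}^{h}(h-|t|)\,s''(x_i+t)\,dt=\frac{h^2}{6}(m_{i-1}+4m_i+m_{i+1}). \tag{7}$$

With $\mathbf m=(m_2,\dots,m_{n-1})^T$ this reads $D\mathbf s=\frac{h^2}{6}M\mathbf m$. Hence $K\mathbf s=\frac1hD^T\mathbf m$ by (1), that is,

$$(K\mathbf s)_i=\frac{m_{i-1}-2m_i+m_{i+1}}{h},\qquad 1\le i\le n.$$

If $i$ is free, $s''$ is linear on all of $[x_{i-1},x_{i+1}]$, and the right side is zero. Thus $PK\mathbf s=0$, and (6) gives $T\mathbf s=\mathbf s$.

c) *The deviation shrinks.* A straight line with two zeros vanishes. So (3) shows that $\mathbf v^TK\mathbf v>0$ whenever $C\mathbf v=0$ and $\mathbf v\neq0$, which means $\mu>0$.

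Put $\mathbf e=\mathbf u(k)-\mathbf s$ and $\mathbf v=\mathbf u(k+1)-\mathbf s$. By b), $\mathbf v=T\mathbf e$, so $\mathbf e=\mathbf v+pPK\mathbf v$ by (6). The fixed entries never change, because $CT=C$, so $P\mathbf v=\mathbf v$. Therefore

$$\|\mathbf v\|\,\|\mathbf e\|\ \ge\ \mathbf v^T\mathbf e\ =\ \|\mathbf v\|^2+p\,\mathbf v^TK\mathbf v\ \ge\ (1+p\mu)\|\mathbf v\|^2. \tag{8}$$

Hence $\|\mathbf v\|\le\|\mathbf e\|/(1+p\mu)$, which gives (5) and the limit. ∎

### 3.2 Speed of convergence

The factor in (5) cannot be improved. Take an eigenvector belonging to $\mu$ and fill in zeros at the fixed indices. The resulting vector $\mathbf z$ satisfies $PK\mathbf z=\mu\mathbf z$ and $S_{\rm unc}\mathbf z=0$. By (6), equality holds in (5) for $\mathbf u(0)=\mathbf z$.

For design purposes, $\mu$ can be bounded from the spacing of the fixed points.

**Estimation 1** *Let $l<n$, let the indices $1$ and $n$ be fixed, and let neighboring fixed indices differ by at most $q$. Then, whatever the value of $n$,*

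$$\mu\ge\frac{16}{h^3}\sin^4\frac{\pi}{2q}. \tag{9}$$

**Proof:** Let $C\mathbf v=0$. By (1) and (2), $\mathbf v^TK\mathbf v\ge h^{-3}\|D\mathbf v\|^2$. Consider two neighboring fixed indices at distance $r$, where $2\le r\le q$. The second differences at the $r-1$ indices between them are obtained by applying the square tridiagonal matrix with rows $(1,-2,1)$ to these $r-1$ entries of $\mathbf v$. This symmetric matrix has the eigenvectors $(\sin\frac{ij\pi}{r})_{i=1}^{r-1}$ and the eigenvalues $-4\sin^2\frac{j\pi}{2r}$, for $1\le j<r$. Summing over all such pairs gives $\|D\mathbf v\|^2\ge16\sin^4\frac{\pi}{2q}\,\|\mathbf v\|^2$. ∎

### 3.3 Fewer than two fixed points

For $l=0$ put $T=S$ and $P=I$, and regard conditions involving $C$ as empty. This case is Theorem 1 of [1], where it is derived from known spectral properties of $S$. The case $l=1$ is stated in [1] without proof.

**Theorem 2** *Let $p>0$ and $l\le1$. Then $\mathbf u(k)$ converges geometrically to the sampled straight line $\mathbf s$ that is closest to $\mathbf u(0)$ subject to $C\mathbf s=C\mathbf u(0)$.*

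**Proof:** The identities $CT=C$ and (6) still hold. Since $K\mathbf s=0$, we have $T\mathbf s=\mathbf s$. Let $L$ be the space of sampled straight lines $\mathbf z$ with $C\mathbf z=0$, and let

$$V=\{\mathbf v:\ C\mathbf v=0,\ \mathbf v\perp L\}.$$

The least squares condition says that $\mathbf u(0)-\mathbf s\in V$. For $\mathbf z\in L$ we have $\mathbf z^TPK=\mathbf z^TK=0$, so (6) gives $\mathbf z^TT=\mathbf z^T$. Hence every deviation $\mathbf u(k)-\mathbf s$ lies in $V$.

By (3), $\mathbf v^TK\mathbf v$ is positive definite on $V$. So (8) applies, with $\mu>0$ now the least value of this form on the unit sphere of $V$. ∎

## 4 Example

Let $n=4$ and $h=1$, and fix the indices $1,2,4$ with the values $0,0,1$. The table is $\mathbf u=(0,0,t,1)^T$. Write $d$ for the diagonal entry of $M$. Then

$$(K\mathbf u)_3=\frac{6}{d^2-1}\big[(5d+4)\,t-(2d+1)\big].$$

For $d=4$ this equals $\frac{48}{5}(t-\frac38)$, and (6) gives

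$$t(k)-\tfrac38=\left(1+\tfrac{48}{5}p\right)^{-k}\left(t(0)-\tfrac38\right).$$

The limit $\frac38$ is the value at $x_3$ of the natural spline, whose second derivatives at the four points are $0,\frac12,\frac14,0$.

The example also settles a point of reading. In the copy of [1] available to me, the middle factor of eq. (16) appears with the diagonal entry $2$. However, $K$ is introduced there as the matrix of the bending energy (eqs. (14), (15)) and is used as such in the proof (eq. (38)), and this requires the entry $4$. With $d=2$ we would get $(K\mathbf u)_3=28(t-\frac5{14})$ and the limit $\frac5{14}\ne\frac38$. The theorem must therefore be read with the matrix (1).

## 5 Conclusion

Spline smoothing with fixed points is multiplication by $(I+pPK)^{-1}$. The matrix $PK$ annihilates the natural spline, because the second derivative of the spline has no corner at a free point. With at least two fixed points, $K$ is positive definite on the deviations from the spline. These facts prove the interpolation property for every $p>0$ and every initial table, together with its exact worst-case rate.

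As in the original theorem, the fixed entries are held exactly. The complete learning loop, with finite increments and noisy measurements, has not been analyzed here.

## Appendix A

*For $l\ge2$ the natural cubic spline through the fixed points exists and is unique.*

A natural spline is specified freely by the values of $s''$ at the $l-2$ inner knots and by two constants of integration. These splines therefore form a space of dimension $l$, and it suffices to show that a spline vanishing at all $l$ knots is zero.

For such a spline $P\mathbf s=\mathbf s$. The computation in part b) of the proof of Theorem 1 applies to every natural spline and gives $PK\mathbf s=0$. Thus $\mathbf s^TK\mathbf s=\mathbf s^TPK\mathbf s=0$, and $D\mathbf s=0$ by (3). Now (7) and the invertibility of $M$ give $\mathbf m=0$. So $s''=0$, and $s$ is a straight line with two zeros. Hence $s=0$.
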